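\documentclass[10pt,draftcls,onecolumn]{IEEEtran}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{dfn}[theorem]{Definition}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Nbar}{\overline{N}}
\newcommand{\Xin}{X_{\mathrm{in}}}

\title{A Short Proof of the Error Exponent of Concatenated DNA Storage Codes with Variable Reads and Adversarial Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider concatenated DNA storage codes in which $M$ stored molecules are sampled at random until the decoder chooses to stop, and each read is handed to an adversary with probability $p=o(1)$. For index-based codes of constant normalized rate $R_0\in(0,1)$, Ling, Weinberger, and Scarlett showed that $(c+o(1))M$ reads on average suffice for error probability $p^{(\delta+o(1))M}$, where $\delta=1-e^{-c}-R_0>0$, and that this is optimal when $\delta<ce^{-c}$. We give a short, self-contained proof of both statements. Both rest on one statistic: the number of reads outside the roughly $R_0M$ most frequently sampled molecules. Achievability follows by repeating a fixed-length test, and the converse from one pointwise comparison of probabilities. The argument does not need the restriction $\delta<ce^{-c}$, and so it also gives the exact exponent in this model for every constant $c>\log\frac{1}{1-R_0}$.
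\end{abstract}

\section{Introduction}

A DNA storage system holds its data in an unordered pool of $M$ short molecules, which are read by random sampling followed by noisy sequencing; the information theory of such systems is surveyed in \cite{SH}. For a fixed number of reads, error exponents were studied for random codes in \cite{WM}, and for concatenated codes in \cite{W,LS}. With $\Theta(M)$ reads, the best concatenated codes have error probability $e^{-\Theta(M)}$ at achievable constant rates, the bottleneck being that too few distinct molecules may be sampled \cite{LS}.

Ling, Weinberger, and Scarlett \cite{LWS} removed this bottleneck by letting the decoder decide when to stop. When each read is adversarially corrupted with probability $p=o(1)$, they obtained error probability $p^{\Theta(M)}$ with $\Theta(M)$ reads on average. For index-based codes, they also proved a matching converse when the average number of reads is sufficiently small.

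In this paper, we give a simpler proof of their results, based on the following picture. At normalized rate $R_0$, it takes about $R_0M$ molecules to identify a codeword. Hence, to produce the typical reads of one codeword from another, an adversary can have the two codewords agree on the $R_0M$ most frequently read molecules, but must forge every remaining read, at the cost of a factor $p$ each. The number of remaining reads therefore gives the exponent, in both directions.

\subsection{Contributions}

In the model of \cite{LWS}, which is recalled in Section~\ref{sec:setup}, our contributions are as follows:
\begin{itemize}
\item We prove the converse using a single adversary under which the reads are conditionally i.i.d., and a single pointwise inequality (Lemma~\ref{lem:pointwise}). The proofs in \cite{LWS} instead condition on the sequence of sampled indices and, for each such sequence, split the read times in two, classify the messages by the decoder's behavior, and track where sequencing errors fall. None of this bookkeeping is needed here.
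\item We prove achievability by repeating a fixed-length test on fresh batches of reads. This replaces the coupon-collector and string-counting arguments of \cite{LWS} by a geometric series and a binomial tail bound. The only limit theorem used is Lemma~\ref{lem:bins}, which is shared with the converse.
\item As a by-product, we obtain the exact exponent for an average of $cM$ reads, for every constant $c>\log\frac1{1-R_0}$. The converse also holds for concatenated codes that are not index-based. Both extensions were posed as open in \cite{LWS}.
\end{itemize}
Several ingredients come from earlier work:
\begin{itemize}
\item From \cite{LWS} we keep the test that accepts a codeword when it alone is nearly consistent with the reads. We also keep three ideas from their converse: imitating a codeword that agrees with the stored one on a random subset, counting the messages for which no such codeword exists, and attacking only with probability $p$.
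\item The codebook is the Gilbert--Varshamov construction of \cite[Lemma~7]{LS}, whose short proof we include. That paper also uses the same binomial tail bound, and counts reads with multiplicity when their number is super-linear.
\item Repeating a test until it is conclusive is Forney's decision feedback \cite{Forney}. Our adversary is an instance of Huber's contamination model \cite{Huber}. Counting sets that have a subset of their own is standard for cover-free families \cite{EFF}, and the Poisson limit of the sampling counts is standard in DNA storage (e.g., \cite{SH,WM}).
\end{itemize}
No result from these works is assumed in our proofs.

\section{Problem Setup} \label{sec:setup}

We use the model of \cite{LWS}. There, the inner code and the sequencing channel enter only through the size of the inner codebook and the probability $p$, so we describe the model directly in those terms. All limits are taken as $M\to\infty$, and $\log$ denotes the natural logarithm.

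\subsection{Codes and Scaling of Parameters}

Fix constants $\alpha>1$ and $R_0\in(0,1)$. The \emph{inner codebook} $\Xin$ is a set of $qM$ molecules, where $q=M^{\alpha-1}$. The \emph{message} $m$ is uniform over $K=q^{R_0M}$ values. Rounding plays no role, since we only use
\begin{equation}
 q\to\infty, \qquad \log_q K=(R_0+o(1))M. \label{eq:scaling}
\end{equation}

\begin{dfn} \label{def:code}
A \emph{codebook} assigns to each message $u$ a \emph{codeword} $A_u$, which is a set of $M$ distinct molecules from $\Xin$. It is \emph{index-based} if there are $M$ disjoint, equally large groups of molecules such that each codeword has one molecule in each group.
\end{dfn}

\subsection{Reads and Decoding}

Given $m$, the \emph{samples} $\Lambda_1,\Lambda_2,\dots$ are i.i.d.\ uniform on $A_m$. At each time $t$, independently of the message, the samples, and the other times, a \emph{sequencing error} occurs with probability $p$, where $0<p=o(1)$. The \emph{read} $Y_t$ equals $\Lambda_t$ if there is no sequencing error. Otherwise, $Y_t$ is any element of $\Xin$ chosen by an adversary.

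The \emph{decoder} is a deterministic rule that sees $Y_1,Y_2,\dots$ in order, stops after some number $N$ of reads, and outputs an estimate $\hat m$. Its performance is measured by
\[
 P_e=\p(\hat m\ne m), \qquad \Nbar=\mathbb{E}[N].
\]
We regard the samples, errors, and reads as continuing after the decoder has stopped, and we write $Y^n=(Y_1,\dots,Y_n)$.

\section{Main Results} \label{sec:results}

The two theorems stated here are proved in Sections~\ref{sec:bins}--\ref{sec:conv}.

\subsection{Strong and Weak Adversaries}

As in \cite{LWS}, an adversary knows the message and the codebooks, and may randomize. There are two kinds:
\begin{itemize}
\item A \emph{strong} adversary also knows the decoder, all of the samples, and all of the times at which sequencing errors occur, including future ones.
\item A \emph{weak} adversary does not know the decoder, and at time $t$ it has observed only what happened before time $t$.
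\end{itemize}
Every weak adversary is also a strong one. It therefore suffices to prove achievability against strong adversaries and the converse with a weak one.

\subsection{Statement of Main Results}

For $c>0$, let $\pi_j(c)$ be the probability that a $\mathrm{Poisson}(c)$ variable is at least $j$. Writing $(x)_+=\max\{x,0\}$, define
\begin{equation}
 E(c)=\sum_{j\ge1}\big(\pi_j(c)-R_0\big)_+, \qquad c_0=\log\frac{1}{1-R_0}. \label{eq:E}
\end{equation}
Since $\pi_j(c)\le c/j$, the terms with $j>c/R_0$ vanish, so $E$ is finite and continuous. Each term is nondecreasing in $c$, and the first is $(1-e^{-c}-R_0)_+$. Hence,
\begin{equation}
 0\le E(c')<E(c) \qquad\text{whenever } c>c_0 \text{ and } 0<c'<c. \label{eq:mono}
\end{equation}

\begin{theorem}[Achievability] \label{thm:ach}
Fix $c>c_0$. There exist an index-based codebook and a decoder such that
\[
 P_e\le p^{(E(c)+o(1))M} \qquad\text{and}\qquad \Nbar\le(c+o(1))M,
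\]
uniformly over all strong adversaries. The same bounds hold conditioned on any message.
\end{theorem}

\begin{theorem}[Converse] \label{thm:conv}
Fix $c>c_0$. For every codebook, index-based or not, there exists a weak adversary such that every decoder with $P_e\le p^{(E(c)+o(1))M}$ has $\Nbar\ge(c-o(1))M$. Here $P_e$ and $\Nbar$ are both evaluated against this one adversary.
\end{theorem}

These two statements contain all three theorems of \cite{LWS}.

\begin{corollary}[Theorems 7--9 of \cite{LWS}] \label{cor:LWS}
Let $\delta\in(0,1-R_0)$ and $c=\log\frac1{1-R_0-\delta}$. The following hold for index-based codes, under either kind of adversary:
\begin{itemize}
\item[(i)] Some codebook and decoder attain $P_e\le p^{(\delta+o(1))M}$ and $\Nbar\le(c+o(1))M$.
\item[(ii)] If $\delta<ce^{-c}$, then for each codebook there is an adversary against which $P_e=o(p^{\delta M+1})$ forces $\Nbar\ge(c-o(1))M$. In particular, so does $P_e=o(2^{-M}p^{\delta M+1})$.
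\end{itemize}
\end{corollary}
\begin{proof}
We have $c>c_0$ and $\pi_1(c)-R_0=\delta$, so $E(c)\ge\delta$, and Theorem~\ref{thm:ach} gives (i). In (ii), each $j\ge2$ has $\pi_j(c)-R_0\le\pi_2(c)-R_0=\delta-ce^{-c}<0$. Thus $E(c)=\delta$, and Theorem~\ref{thm:conv} applies.
\end{proof}

\subsection{Discussion}

For $c>c_0$, the theorems show that $E(c)$ is the largest limiting value of $\frac{\log(1/P_e)}{M\log(1/p)}$ that can be guaranteed together with $\Nbar\le(c+o(1))M$. Indeed, by continuity, a larger value would exceed $E(c_1)$ for some $c_1>c$, contradicting Theorem~\ref{thm:conv} at $c_1$.

The exponent of \cite{LWS} is the first term of \eqref{eq:E}, and their condition $\delta<ce^{-c}$ says that $\pi_2(c)<R_0$, so that no other term contributes. For example, when $R_0=\frac12$, this holds up to $c\approx1.68$. At $c=3$, the first term is about $0.45$, whereas $E(3)\approx0.83$.

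\section{A Balls-and-Bins Lemma} \label{sec:bins}

Let $A$ be a set of size $M$, and let $1\le k\le M$. For $y\in A^n$, define
\begin{equation}
 W_k(y)=\min_{S\subseteq A,\ |S|=k}\ \big|\{t: y_t\notin S\}\big|. \label{eq:W}
\end{equation}
The minimum is attained when $S$ consists of the $k$ elements that occur most often in $y$, with ties broken arbitrarily. In particular, $W_k(y)$ depends only on $y$ and $k$, and not on $A$.

\begin{lemma} \label{lem:bins}
If $n/M\to c>0$ and $k/M\to R_0$, and $y$ is uniform on $A^n$, then $W_k(y)/M\to E(c)$ in probability.
\end{lemma}
\begin{proof}
Let $H_j$ be the number of elements that occur at least $j$ times in $y$. Exactly $(H_j-k)_+$ of them lie outside the $k$ most frequent elements. An element that occurs $\ell$ times is counted once for each $j\le\ell$, so
\[
 W_k(y)=\sum_{j\ge1}(H_j-k)_+ .
\]
Since $H_j\le n/j$, the terms with $j>2c/R_0$ vanish for large $M$, as they do in \eqref{eq:E}. It thus suffices to show that $H_j/M\to\pi_j(c)$ in probability for each fixed $j$.

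Two given elements occur exactly $a$ and $b$ times with probability
\[
 \binom{n}{a}\binom{n-a}{b}M^{-a-b}\Big(1-\frac2M\Big)^{n-a-b}\ \longrightarrow\ \frac{e^{-c}c^a}{a!}\cdot\frac{e^{-c}c^b}{b!},
\]
so their counts converge in distribution to independent $\mathrm{Poisson}(c)$ variables. Writing $H_j$ as a sum of $M$ indicators, we get $\mathbb{E}[H_j/M]\to\pi_j(c)$ and $\mathbb{E}[(H_j/M)^2]\to\pi_j(c)^2$. Chebyshev's inequality completes the proof.
\end{proof}

\section{Achievability Proof} \label{sec:ach}

To prove Theorem~\ref{thm:ach}, set $n=\lceil cM\rceil$ and $k=\lceil\log_q(2^MK)\rceil$, so that $k/M\to R_0$ by \eqref{eq:scaling}. The protocol is as follows, with a threshold $d$ to be chosen shortly:
\begin{itemize}
\item \underline{Codebook}: Split $\Xin$ into $M$ groups of size $q$, giving $q^M$ candidate codewords. Repeatedly select a candidate and delete all candidates that share at least $k$ molecules with it. Each step deletes at most $2^Mq^{M-k}$ candidates, so there are at least $2^{-M}q^k\ge K$ steps. This yields an index-based codebook with $|A_u\cap A_v|<k$ for all $u\ne v$.
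\item \underline{Decoding}: Take a batch of $n$ reads. Say that a codeword \emph{fits} if at most $d$ of these reads, counted with multiplicity, lie outside it. If exactly one codeword fits, output its message. Otherwise, discard the batch and start again.
\end{itemize}

Fix the message $m$. For a given batch, let $Z$ be the number of sequencing errors, and let $W$ be the value of $W_k$ on its $n$ \emph{samples}. The pairs $(Z,W)$ of different batches are i.i.d., with a law that depends on neither $m$ nor the adversary. Call a batch \emph{good} if
\[
 Z\le d<W-Z,
\]
and let $\gamma$ be the probability of this event. Since $\mathbb{E}[Z]=pn=o(M)$, we have $Z/M\to0$ in probability. Then Lemma~\ref{lem:bins} gives $(W-Z)/M\to E(c)>0$ in probability. We can therefore choose $d=(E(c)-o(1))M$ such that $\gamma\to1$.

Whatever the adversary does, at most $Z$ reads of a batch lie outside $A_m$. Any other codeword contains fewer than $k$ molecules of $A_m$, so at least $W$ samples, and hence at least $W-Z$ reads, lie outside it. Thus, a good batch makes the decoder stop, and only a batch with $Z>d$ can produce a wrong output.

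The decoder reaches batch $r$ only if the preceding $r-1$ batches are not good. By independence,
\[
 \Nbar\le n\sum_{r\ge1}(1-\gamma)^{r-1}=\frac n\gamma,
 \qquad
 P_e\le\sum_{r\ge1}(1-\gamma)^{r-1}\,\p(Z>d)\le\frac{2^np^d}{\gamma},
\]
where we used $\p(Z>d)\le\sum_{j>d}\binom njp^j\le2^np^d$. Since $\gamma\to1$, and since $p\to0$ implies $2^n=p^{-o(M)}$, Theorem~\ref{thm:ach} follows. \hfill$\square$

\section{Converse Proof} \label{sec:conv}

To prove Theorem~\ref{thm:conv}, we compare the actual law $\p$ with the \emph{noiseless law} $\Q$, under which $m$ is uniform and the reads are i.i.d.\ uniform on $A_m$. In this section we set $k=\lfloor\log_q(3^{-M}K)\rfloor$, so that again $k/M\to R_0$.

\subsection{The Adversary}

For each set $S$ of $k$ molecules, arrange the messages whose codewords contain $S$ in a fixed cycle. Before any reads are taken, the adversary chooses a \emph{decoy} $m'$:
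\begin{itemize}
\item With probability $1-p$, it sets $m'=m$.
\item With probability $p$, it draws a uniformly random $k$-subset $S$ of $A_m$, and lets $m'$ be the successor of $m$ in the cycle of $S$.
\end{itemize}
At each sequencing error, it outputs a fresh uniform sample from $A_{m'}$. It looks at neither the decoder nor the samples, so it is a weak adversary.

Given $(m,m')$, the reads are i.i.d.\ with law
\begin{equation}
 (1-p)\,\mathrm{Uniform}(A_m)+p\,\mathrm{Uniform}(A_{m'}). \label{eq:mix}
\end{equation}
The first option above therefore reproduces $\Q$, and so every event $B$ determined by the message and the reads satisfies
\begin{equation}
 \p(B)\ge(1-p)\,\Q(B). \label{eq:idle}
\end{equation}

\subsection{A Pointwise Bound}

Call a message \emph{exposed} if it is alone in some cycle. Each set $S$ exposes at most one message, so
\begin{equation}
 \Q(m\text{ is exposed})\le\frac1K\binom{qM}{k}\le\frac{q^k}{K}\cdot\frac{M^k}{k!}\le\Big(\frac e3\Big)^M. \label{eq:exposed}
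\end{equation}
The next lemma shows that the noiseless reads of any other message can be forged.

\begin{lemma} \label{lem:pointwise}
If $u$ is not exposed, then for every $n$ and every $y\in A_u^n$,
\[
 \p(m\ne u,\ Y^n=y)\ \ge\ 2^{-M}p^{W_k(y)+1}\;\Q(m=u,\ Y^n=y).
\]
\end{lemma}
\begin{proof}
Let $S\subseteq A_u$ attain the minimum in \eqref{eq:W}, and let $v$ be the predecessor of $u$ in the cycle of $S$. Then $S\subseteq A_v$, and $v\ne u$ because $u$ is not exposed. As $A_v$ has at most $2^M$ subsets,
\[
 \p(m=v,\ m'=u)\ge K^{-1}\cdot p\cdot2^{-M}.
\]
Given this event, the law \eqref{eq:mix} puts mass $1/M$ on each molecule of $S$, and at least $p/M$ on each other molecule of $A_u$. Hence, $Y^n=y$ has conditional probability at least $M^{-n}p^{W_k(y)}$. Multiplying the two bounds proves the lemma, since $\Q(m=u,\ Y^n=y)=K^{-1}M^{-n}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

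Fix $c'\in(0,c)$. By \eqref{eq:mono}, we can fix $\theta$ with $E(c')<\theta<E(c)$. Set $n=\lceil c'M\rceil$, and let $G$ be the set of pairs $(u,y)$ with $y\in A_u^n$ such that
\begin{itemize}
\item $u$ is not exposed and $W_k(y)\le\theta M$;
\item on reading $y$, the decoder stops within $n$ reads and outputs $u$.
\end{itemize}
Each $y$ appears in at most one such pair. Hence, the events $\{m\ne u,\ Y^n=y\}$ for $(u,y)\in G$ are disjoint, and each of them is a decoding error. Summing Lemma~\ref{lem:pointwise} over $G$ gives
\begin{equation}
 P_e\ge2^{-M}p^{\theta M+1}\,\Q\big((m,Y^n)\in G\big). \label{eq:sum}
\end{equation}
By the definition of $G$, followed by \eqref{eq:sum}, \eqref{eq:idle}, \eqref{eq:exposed}, and Lemma~\ref{lem:bins} for the four respective terms,
\begin{align*}
 \Q(N\le n)&\le\Q\big((m,Y^n)\in G\big)+\Q(N\le n,\ \hat m\ne m)\\
 &\qquad+\Q(m\text{ is exposed})+\Q\big(W_k(Y^n)>\theta M\big)\\
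 &\le2^Mp^{-\theta M-1}P_e+\frac{P_e}{1-p}+\Big(\frac e3\Big)^M+o(1).
\end{align*}
If $P_e\le p^{(E(c)+o(1))M}$, then the first term is at most $\big(2p^{E(c)-\theta+o(1)}\big)^M$. Since $p\to0$ and $\theta<E(c)$, the whole bound tends to zero. Using \eqref{eq:idle} once more,
\[
 \Nbar\ge n\,\p(N>n)\ge n(1-p)\,\Q(N>n)=(c'-o(1))M.
\]
As $c'<c$ was arbitrary, Theorem~\ref{thm:conv} follows. \hfill$\square$

\subsection{Two Extensions}

Theorem~\ref{thm:conv} remains true under the following relaxations, neither of which is needed for Corollary~\ref{cor:LWS}:
\begin{itemize}
\item \emph{Randomized decoders.} The adversary does not depend on the decoder. Hence, \eqref{eq:idle} and \eqref{eq:sum} hold for each value of the decoder's private seed, and can be averaged over it.
\item \emph{Codewords that are multisets of size $M$.} Sort each codeword according to a fixed order on $\Xin$, and tag each entry with its position (tags are used similarly in \cite{SH,LS}). The tagged codewords are sets. A $k$-subset of one is determined by its set of tags and its multiset of molecules, so the total number of such subsets is at most
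\[
 2^M\binom{qM+k-1}{k}\le2^M\frac{(2qM)^k}{k!}\le(4e)^Mq^k .
\]
After replacing $3$ by $11$ in the definition of $k$, the bound in \eqref{eq:exposed} becomes $(4e/11)^M=o(1)$. The rest of the proof applies unchanged to a decoder that ignores the tags, and erasing the tags gives a weak adversary for the original code.
\end{itemize}

\section{Conclusion}

We have derived the achievability and converse theorems of \cite{LWS} from one balls-and-bins lemma, a repeated fixed-length test, and one pointwise inequality. For concatenated codes under adversarial sequencing errors with $p=o(1)$, the same proof identifies the exponent as $E(c)$ for every constant $c>c_0$. Our converse relies on the adversary drawing its errors from a second codeword, so it does not address the question, also raised in \cite{LWS}, of errors that produce uniformly random molecules.

\begin{thebibliography}{9}

\bibitem{SH}
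I.~Shomorony and R.~Heckel, ``Information-theoretic foundations of DNA data storage,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~19, 2022. arXiv:2211.05552.

\bibitem{WM}
N.~Weinberger and N.~Merhav, ``The DNA storage channel: Capacity and error probability bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022. arXiv:2109.12549.

\bibitem{W}
N.~Weinberger, ``Error probability bounds for coded-index DNA storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, pp.~7005--7022, 2022.

\bibitem{LS}
Y.~H. Ling and J.~Scarlett, ``Exact error exponents of concatenated codes for DNA storage,'' arXiv:2409.01223, 2024.

\bibitem{LWS}
Y.~H. Ling, N.~Weinberger, and J.~Scarlett, ``Error exponents for DNA storage codes with a variable number of reads,'' arXiv:2504.17337, 2025.

\bibitem{Forney}
G.~D. Forney, Jr., ``Exponential error bounds for erasure, list, and decision feedback schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, pp.~206--220, 1968.

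\bibitem{Huber}
P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~1753--1758, 1965.

\bibitem{EFF}
P.~Erd\H{o}s, P.~Frankl, and Z.~F\"uredi, ``Families of finite sets in which no set is covered by the union of $r$ others,'' \emph{Israel J. Math.}, vol.~51, pp.~79--89, 1985.

\end{thebibliography}

\end{document}
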